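# Quantum Coding with Finite Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite block length bounds for quantum communication are motivated by the small size of coherent devices. But a device that stores $m$ qubits can use a channel many more than $m$ times. We therefore treat the memory $m$ as a parameter separate from the number $n$ of channel uses, and determine what it costs in rate.

For covariant heralded channels with positive dispersion, a class containing the erasure channel, we show that two-way assisted devices with $m$ qubits each achieve exactly
$$Q+\sqrt{\frac Vn}\,\Phi^{-1}(\varepsilon)-\frac{2\pi^2}{\ln 2}\,\frac{V_q}{m^2}+o\Big(\frac1{\sqrt n}+\frac1{m^2}\Big)$$
as $n,m\to\infty$. Here $V_q$ is the part of the dispersion $V$ that remains once the herald is known. The same law governs online entanglement concentration.

For the qubit dephasing channel with forward classical communication and a sender's memory $\log n\ll m\ll\sqrt n$, the optimal gap to capacity is asymptotically $V\ln(n/m^2)/(4m)$. The sender thus needs at least order $\sqrt n$ qubits to attain the usual second order rate. With feedback, any sender's memory $m\gg n^{1/4}\log n$ suffices.

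## I. Introduction

The quantum capacity describes codes of unlimited size. Tomamichel, Berta and Renes [1] argued that this is a poor guide when only few qubits can be kept coherent, and studied the optimal rate for $n$ channel uses and error $\varepsilon$. For the dephasing and erasure channels they found a gap to capacity of order $\sqrt{V/n}$, where $V$ is the quantum channel dispersion.

Their motivation identifies the size of the devices with the number of channel uses. This is appropriate for block codes. A device can, however, take in message qubits, use the channel and hand over decoded qubits continuously, without ever emptying its memory. So what is the optimal rate when the limited resource is the memory itself?

We find that the dispersion still controls the answer, but through different laws. In the settings that we solve, the gap $m^{-1/2}$ suggested by block codes is replaced by $m^{-1}$ (up to a logarithm) without feedback, and by $m^{-2}$ with feedback. In both cases we obtain the leading constant.

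The closest earlier work concerns entanglement concentration. The protocol of Bennett *et al.* [2], run on blocks that fit into $m$ qubits, loses order $(\log m)/m$ ebits per copy. Blume-Kohout, Croke and Gottesman [3] gave a streaming protocol with logarithmic work space. It writes on an output tape whose length stays in superposition, and the part of that tape which may still be written counts as memory here. Alhambra *et al.* [4] introduced entanglement batteries, which hold a superposition of different amounts of entanglement, and we use this idea. Finite batteries also appear in channel simulation [5]. Catalytic concentration [6] and the memory needed for sequential state preparation [7] have been studied recently. To our knowledge, the optimal rate at a given memory has not been determined before.

On the coding side, the advantage of constraint length over block length goes back to Yudkin and Viterbi [8], and quantum convolutional codes and distillation protocols are well known [9]. Lumia *et al.* [10] study random sequential Clifford encoders for the erasure channel, with the whole message held in the emitter register. Our codes for Pauli channels are a convolutional form of hashing [11]. What is new there is the optimal rate and a converse valid for arbitrary encoders.

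*Outline:* Section II presents the results and Section III fixes the model and the tools. Section IV proves general outer and inner bounds, and Section V specializes them to the examples.

## II. Discussion of Results

A code transmits $k$ qubits, each maximally entangled with a reference, using the channel $n$ times. The entanglement fidelity of the *entire* message must be at least $1-\varepsilon$, where $\varepsilon\in(0,1)$ is fixed throughout. Alice takes in the message qubits one by one, and Bob releases them one by one. Only qubits carried from one channel use to the next count as memory. We consider the largest rate $k/n$ in three settings:

- $\hat R^{\leftrightarrow}(n,m;\varepsilon)$: two-way classical communication, and both parties store at most $m$ qubits.
- $\hat R_A^{\leftrightarrow}(n,m;\varepsilon)$: two-way classical communication, and only Alice's memory is limited.
- $\hat R_A^{\to}(n,m;\varepsilon)$: classical communication from Alice to Bob only, and only Alice's memory is limited.

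### A. Erasure and Other Heralded Channels

We call a channel *heralded* if it has the form
$$\mathcal N(\rho)=\beta\operatorname{tr}(\rho)\,|e\rangle\langle e|+\sum_j K_j\rho K_j^\dagger\otimes|j\rangle\langle j| .$$
If Alice sends half of a maximally entangled state, Bob sees the flag $j$ with some probability $q_j$. They then share a pure state $\chi_j$, with squared Schmidt coefficients $p_{x|j}$. For the flag $e$ we take $\chi_e$ to be a product state. Let $I=-\log p_{x|j}$, where $(j,x)$ has distribution $q_jp_{x|j}$, and put
$$Q=\mathbb E I,\qquad V=\operatorname{Var}I,\qquad V_q=\mathbb E\operatorname{Var}(I\,|\,j).$$

**Result 1.** *For a covariant heralded channel with $V>0$, as $n$ and $m$ tend to infinity in any manner,*
$$\hat R^{\leftrightarrow}(n,m;\varepsilon)=Q+\sqrt{\frac Vn}\,\Phi^{-1}(\varepsilon)-\frac{2\pi^2}{\ln2}\,\frac{V_q}{m^2}+o\Big(\frac1{\sqrt n}+\frac1{m^2}\Big).\tag{1}$$
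*The right-hand side, with $m$ replaced by $2m$, is an upper bound on $\hat R_A^{\leftrightarrow}(n,m;\varepsilon)$.*

Memory thus separates two contributions to the dispersion. Fluctuations of the flag are classical and cost no quantum memory. The erasure channel has only these, so $V_q=0$. Fluctuations within the Schmidt spectrum have to be stored coherently. If $V_q>0$, the usual second order rate is attained if and only if $m/n^{1/4}\to\infty$.

A simple example is the *monitored dephasing channel* $\mathcal W_\gamma$, with $\beta=0$ and
$$K_0=\operatorname{diag}(\sqrt{1-\gamma},\sqrt\gamma),\qquad K_1=\operatorname{diag}(\sqrt\gamma,\sqrt{1-\gamma}).$$
It measures $Z$ weakly and gives Bob the outcome. Here $Q=h(\gamma)$ and $V=V_q=v(\gamma)$, where $h$ is the binary entropy and $v(\gamma)=\gamma(1-\gamma)\log^2\frac{1-\gamma}{\gamma}$.

The proof uses the channel only as a source of the states $\chi_j$. It therefore also gives the optimal rate of online entanglement concentration, in which the two halves of each ebit are released together. For a pure state with entanglement entropy $E$ and varentropy $V>0$, the long-run rate with $m$ qubits of memory is
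$$E-\frac{2\pi^2}{\ln 2}\,\frac{V}{m^2}+o(m^{-2}).$$

The constant has the following intuitive origin. The logarithm of the Schmidt index performs a random walk, which must be confined to an interval of length $m$. Confining it requires measuring it, and the entanglement lost is proportional to the Fisher information of its distribution. On an interval, Fisher information is minimized by a squared sine [12].

### B. Qubit Dephasing Channel

Let $\mathcal Z_\gamma(\rho)=(1-\gamma)\rho+\gamma Z\rho Z$ with $\gamma\in(0,\frac12)$.

**Result 2.** *For $\mathcal Z_\gamma$, if $m/\log n\to\infty$ and $m/\sqrt n\to0$, then*
$$\hat R_A^{\to}(n,m;\varepsilon)=1-h(\gamma)-(1+o(1))\,\frac{v(\gamma)}{4m}\ln\frac n{m^2}.\tag{2}$$

**Result 3.** *For $\mathcal Z_\gamma$, if $m/(n^{1/4}\log n)\to\infty$, then*
$$\hat R_A^{\leftrightarrow}(n,m;\varepsilon)=1-h(\gamma)+\sqrt{\frac{v(\gamma)}n}\,\Phi^{-1}(\varepsilon)+o\Big(\frac1{\sqrt n}\Big).\tag{3}$$

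For block codes, classical assistance does not change even the third order rate of this channel [1]. With limited memory, feedback matters: by (2), no sender with $o(\sqrt n)$ qubits can reach (3) without it.

In the codes for Results 2 and 3, Bob also needs only $m$ qubits, provided he may supply Pauli corrections for released qubits at the end. The codes for Result 1 need no such allowance.

### C. General Bounds

Results 2 and 3 come from bounds that hold more widely.

**Result 4.** *Let $m/\log n\to\infty$ and $m/\sqrt n\to0$. For a covariant channel with Choi state $\rho$, and any PPT state $\sigma$ with $\rho\ll\sigma$ and $V(\rho\|\sigma)>0$,*
$$\hat R_A^{\to}(n,m;\varepsilon)\le D(\rho\|\sigma)-(1-o(1))\frac{V(\rho\|\sigma)}{4m}\ln\frac n{m^2}.\tag{4}$$

**Result 5.** *Consider a qubit Pauli channel whose error distribution has entropy $H<1$ and varentropy $v>0$. If $m/\log n\to\infty$, then*
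$$\hat R_A^{\leftrightarrow}(n,m;\varepsilon)\ge1-H+\sqrt{\frac vn}\,\Phi^{-1}(\varepsilon)-O\Big(\frac{\log^2n}{m^2}\Big)-o\Big(\frac1{\sqrt n}\Big).\tag{5}$$
*If in addition $m/\sqrt n\to0$, then*
$$\hat R_A^{\to}(n,m;\varepsilon)\ge1-H-(1+o(1))\frac v{4m}\ln\frac n{m^2}.\tag{6}$$

## III. Notation, Information Measures, and Codes

We write $\log$ for the binary logarithm, $\Phi$ for the standard Gaussian distribution function, and $\phi$ for an ebit. All systems are finite-dimensional and Choi states are normalized. Implicit constants may depend on the channel, on $\varepsilon$, and on an auxiliary parameter $\eta>0$ that is sent to zero last.

### A. Information Measures and Tools

The relative entropy $D$, its variance $V(\rho\|\sigma)$, and the hypothesis testing relative entropy $D_H^\varepsilon$ are as in [1]. A channel is *covariant* if each Heisenberg–Weyl operator on its input can be pulled through to a unitary on its output. We use four known facts.

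**(F1)** A covariant channel can be simulated by teleportation through its Choi state, using LOCC only [11, 13].

**(F2)** For a bipartite vector $\psi$, let $T_\psi(r)$ be the sum of all but the $r$ largest squared Schmidt coefficients. If $\sum_iT_{\psi_i}(r)\le T_\psi(r)$ for all integers $r\ge0$, there is an LOCC instrument that maps $\psi$ to the unnormalized vector $\psi_i$ on outcome $i$, with one additional failure outcome. This is the theorem of Jonathan and Plenio [14], with the missing weight assigned to a product state.

**(F3)** Let $\rho\ll\sigma$, $D=D(\rho\|\sigma)$ and $V=V(\rho\|\sigma)>0$. For fixed $\varepsilon$ we have $D_H^\varepsilon(\rho^{\otimes w}\|\sigma^{\otimes w})=wD+O(\sqrt w)$ [15]. If $\ln(1/\varepsilon_w)\to\infty$ and $\ln(1/\varepsilon_w)=o(w)$, then [16]
$$D_H^{\varepsilon_w}(\rho^{\otimes w}\|\sigma^{\otimes w})=wD-(1+o(1))\sqrt{2Vw\ln(1/\varepsilon_w)}.$$

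**(F4)** The trace norm of the partial transpose of a state does not increase under LOCC. It is at most the Schmidt rank for a pure state. The overlap of a state with $\phi^{\otimes k}$ is at most $2^{-k}$ times this norm [17].

### B. Codes with Finite Memory

The message consists of qubits $M_1',\dots,M_k'$, maximally entangled with references $R_1,\dots,R_k$ that nobody acts on. The parties start without shared entanglement. Before, between and after the channel uses, they perform finitely many rounds of local instruments with finitely many outcomes, together with the permitted classical communication. Classical memory and temporary ancillas are free.

Alice takes in the $M_i'$ in order, and Bob releases outputs $M_i''$ in order. The times at which they do so may depend on their classical records. A released qubit is never acted on again. A party has memory $m$ if its quantum register has dimension at most $2^m$ immediately before each channel use. The fidelity $F$ is the overlap of the final state of $R^kM''^k$ with $\phi^{\otimes k}$, averaged over all outcomes.

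Changing $m$ by a constant affects none of our results, and we do so without comment.

## IV. Proofs: General Bounds

### A. Outer Bound with Feedback

In this subsection $I,Q,V,V_q$ are measured in nats. Put $z_{jx}=-\ln p_{x|j}-\mathbb E(I|j)$, so that $V_q=\mathbb Ez^2$.

For a bipartite vector $\xi$ and real $r>0$, let $\lambda_\xi(r)$ be its $\lceil r\rceil$-th largest squared Schmidt coefficient. By Ky Fan's principle, with $\xi_B$ the marginal on either side,
$$\int_0^x\lambda_\xi(r)\,dr=\max\{\operatorname{tr}T\xi_B:\ 0\le T\le1,\ \operatorname{tr}T\le x\}.\tag{7}$$
Call $g:\mathbb R\to[\eta,1+\eta]$ *$s$-smooth* if $0<g'\le1/s$ and $|g''|\le g'/s$. For such $g$ define
$$[\xi]_g=\int_0^\infty\frac{\lambda_\xi(r)}{g(\ln r)}\,dr .$$
Since $1/g$ is decreasing, this is a nonnegative combination of the quantities (7), including $x=\infty$.

Let $\{E_i\}$ be the Kraus operators of an instrument on one side, and let $\xi=\sum_iE_i^\dagger\xi_i$. Then $\xi$ is the image of $\bigoplus_i\xi_i$ under a local contraction. On the other side, its marginal is therefore at most the sum of the marginals of the $\xi_i$. By (7),
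$$[\xi]_g\le\sum_i[\xi_i]_g.\tag{8}$$
The next lemma is the corresponding statement for one channel use. It is where the memory enters.

**Lemma 1.** *Let $M$ and $s/M$ exceed a sufficiently large constant, and let $g$ be $s$-smooth. Put*
$$d=\frac1{M^2}\Big(\frac{2\pi^2V_q}{(1+3\eta)^2}-\eta\Big),\qquad \tilde g(y)=\mathbb E\,g(y+I-d).$$
*Let $\xi=\sum_j\sqrt{q_j}\,(1\otimes\langle\chi_j|)\xi_j$. Suppose that, for some $u\in\mathbb R$ and $c\ge0$,*
$$\lambda_\xi\le c\,e^{-u}\quad\text{and}\quad\lambda_\xi(r)=0\ \text{ for }r>e^{u+M}.\tag{9}$$
*Then*
$$[\xi]_{\tilde g}\le\sum_j[\xi_j]_g+\frac{c\,e^{-\eta M}}{\eta^2s}.$$
*Without (9), the inequality holds with $d=0$ and no error term.*

*Proof.* Let $W=[u-\eta M,u+M]$ have midpoint $y_0$, and let $\omega=\pi/((1+3\eta)M)$. On $W$ put
$$b(y)=-2\omega\tan\big(\omega(y-y_0)\big).$$
The argument of the tangent stays a fixed distance from $\pm\pi/2$. We can therefore extend $b$ smoothly to $\mathbb R$ with $b^{(i)}=O(M^{-1-i})$ for $i=0,1,2$. On $W$,
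$$b'+\tfrac12b^2=-2\omega^2.\tag{10}$$

Define $Y_{jx}(r)$ as the solution $y$ of
$$r=e^y\,p_{x|j}\,\big(1-z_{jx}b(y)\big).$$
The right-hand side increases from $0$ to $\infty$ with $y$. Since $\sum_xp_{x|j}z_{jx}=0$, for every $j$ and $y$ we have
$$\sum_x\operatorname{Leb}\{r:Y_{jx}(r)\le y\}=e^y.\tag{11}$$
Put $\hat g(\ln r)=\sum_{j,x}q_jp_{x|j}\,g(Y_{jx}(r))$.

*Step 1: a rearrangement inequality.* Write $\xi=\sum_i\sqrt{\lambda_i}\,|\alpha_i\rangle|\beta_i\rangle$ and $\chi_j=\sum_x\sqrt{p_{x|j}}\,|x\rangle|x\rangle$ in Schmidt form. With $D_j(i,x)=\langle\alpha_ix,\beta_ix|\xi_j\rangle$ we have
$$\sqrt{\lambda_i}=\sum_{j,x}\sqrt{q_jp_{x|j}}\,D_j(i,x).$$
Set $D_j(i,x)=0$ when $i$ exceeds the Schmidt rank. Cauchy–Schwarz gives
$$\frac{\lambda_\xi(r)}{\hat g(\ln r)}\le\sum_{j,x}\frac{|D_j(\lceil r\rceil,x)|^2}{g(Y_{jx}(r))}.$$

Fix $j$ and $y$, and let $t_{ix}\in[0,1]$ be the measure of those $r\in(i-1,i]$ with $Y_{jx}(r)\le y$. By (11), $\sum t_{ix}\le e^y$. Also $|D_j(i,x)|^2$ is at most the expectation of Bob's marginal of $\xi_j$ in the vector $|\beta_ix\rangle$, and these vectors are orthonormal. Hence (7) gives
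$$\sum_{i,x}t_{ix}|D_j(i,x)|^2\le\int_0^{e^y}\lambda_{\xi_j}(r)\,dr.$$
Writing $1/g$ as a nonnegative combination of indicators of $(-\infty,y]$, with $y=\infty$ allowed, we conclude that
$$\int_0^\infty\frac{\lambda_\xi(r)}{\hat g(\ln r)}\,dr\le\sum_j[\xi_j]_g.\tag{12}$$
The choice $b=0$ proves the last claim of the lemma.

*Step 2: comparison of $\hat g$ with $\tilde g$.* Write $L=\ln r$ and $Y=L+I+a$. Then $a=-\ln(1-zb(Y))=O(1/M)$, and Taylor expansion gives
$$a=z\,b(L)+zI\,b'(L)+\tfrac12z^2b(L)^2+O(M^{-3}).$$
Since $\mathbb Ez=0$ and $\mathbb E\,zI=\mathbb Ez^2=V_q$, (10) shows that $\mathbb Ea=-2\omega^2V_q+O(M^{-3})$ for $L\in W$.

Over bounded distances $g'$ changes by a factor $1+O(1/s)$. By the mean value theorem,
$$\hat g(L)-\tilde g(L)=g'(L)\Big(\mathbb Ea+d+O\Big(\frac1{Ms}\Big)\Big).$$
On $W$ the bracket equals $-\eta/M^2+O(M^{-3}+1/(Ms))$, which is negative. For all other $L$ the difference is at most $1/s$, so $1/\tilde g\le1/\hat g+1/(\eta^2s)$. By (9), the weight of $\lambda_\xi$ on $\{\ln r\notin W\}$ is at most $ce^{-\eta M}$. The lemma now follows from (12). ∎

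**Theorem 2.** *Consider a two-way assisted code with $F\ge1-\varepsilon$ for a covariant heralded channel with $V>0$. Put $M=m\ln2$ if Bob has memory $m$, or $M=2m\ln2$ if Alice has memory $m$. As $n,m\to\infty$,*
$$k\ln2\le nQ+\sqrt{nV}\,\Phi^{-1}(\varepsilon)-\frac{2\pi^2V_q\,n}{M^2}+o\Big(\sqrt n+\frac n{M^2}\Big).$$

*Proof.* By (F1), replace each channel use by the arrival of $\chi_j$ with probability $q_j$, followed by LOCC. Refine all instruments to one Kraus operator per outcome, and replace discarding by measuring. Later operations ignore the extra outcomes.

The protocol is now a tree. Each edge is a local Kraus operator or a map $\psi\mapsto\sqrt{q_j}\,\psi\otimes\chi_j$. At each node the edge operators satisfy $\sum E^\dagger E=1$. We count the references on Alice's side, so that Bob's side is trivial at the root.

At a leaf, let $\xi$ be the projection of the unnormalized final vector onto $\phi^{\otimes k}$. At every other node put $\xi=\sum E^\dagger\xi_{\rm child}$. Let $c$ be the sum of $\|\xi_{\rm leaf}\|^2$ over the leaves below the node. By induction, $\|\xi\|^2\le c$, and the inner product of $\xi$ with the unnormalized state at that node equals $c$. In particular $c_{\rm root}=F$ and $\|\xi_{\rm root}\|\ge F$.

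We verify (9) at each node that immediately precedes a channel use.

- *Bob has memory $m$.* Suppose he has released $K$ qubits. No later edge acts on them or on their references, so $\xi=\phi^{\otimes K}\otimes\xi'$, where $\xi'$ has Schmidt rank at most $2^m$. This gives (9) with $u=K\ln2$.

- *Alice has memory $m$.* Create each pair $R_iM_i'$ only when she takes it in, and suppose she has taken in $K$ qubits. Her side then has dimension at most $2^{K+m}$. The argument for (8) bounds the marginal of $\xi$ on $R^K$ by the sum of those of the leaves, which is $c\,2^{-K}\,1$. The inequality $X_{RA}\le|A|\,X_R\otimes1$ for $X\ge0$ gives $\lambda_\xi\le c\,2^{m-K}$. This is (9) with $u=(K-m)\ln2$.

Assume first that $M\le n^{1/3}$. Put $s=n^{2/5}+n/M^3$ and
$$g_n(y)=\eta+\frac1{1+e^{-(y-y_*)/s}},\qquad y_*=k\ln2-s-s\ln\frac1\eta .$$
Define $g_{t-1}=\tilde g_t$ recursively. All these functions are $s$-smooth.

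At a leaf, $\lambda_\xi\le2^{-k}\|\xi\|^2$, and $g_n(y)\ge1$ for $y\ge k\ln2-s$. Hence $[\xi]_{g_n}\le(1+e^{-s}/\eta)\|\xi\|^2$. At the root, $\xi$ has Schmidt rank at most one, so $[\xi]_{g_0}\ge F^2/g_0(0)$.

Apply (8) and Lemma 1 along the tree. The values of $c$ at the nodes preceding any given channel use sum to $F$. Thus
$$\frac{F^2}{g_0(0)}\le F\Big(1+\frac{e^{-s}}\eta+\frac{n\,e^{-\eta M}}{\eta^2s}\Big)=F\,(1+o(1)).$$
If $S_n$ is a sum of $n$ independent copies of $I$, then $g_0(0)=\mathbb Eg_n(S_n-nd)$. It follows that
$$1-\varepsilon\le2\eta+\Pr[S_n-nd\ge k\ln2-O(s)]+o(1).$$
The central limit theorem gives
$$k\ln2\le nQ-nd+\sqrt{nV}\,\Phi^{-1}(\varepsilon+3\eta)+O(s).$$
Since $s=o(\sqrt n+n/M^2)$, letting $\eta\to0$ proves the claim.

If $M>n^{1/3}$, then $n/M^2=o(\sqrt n)$. In this case we run the same argument with $s=n^{2/5}$ and the last claim of Lemma 1. ∎

### B. Outer Bound without Feedback

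We return to bits. The metaconverse of [1] bounds the fidelity by a single hypothesis test. With limited memory we obtain a product of such bounds, one for each window of time. Define
$$\varphi_w(x)=\max\{\operatorname{tr}T\rho^{\otimes w}:\ 0\le T\le1,\ \operatorname{tr}T\sigma^{\otimes w}\le2^{-x}\}.$$

**Lemma 3.** *Let $\rho$ be the Choi state of a covariant channel and $\sigma$ a PPT state. Split the channel uses into consecutive windows of lengths $w_1,\dots,w_L$. If Alice has memory $m$ and there is no feedback, then*
$$F\le\max_{k_1+\dots+k_L=k}\ \prod_{i=1}^L\varphi_{w_i}(k_i-2m).$$

*Proof.* Refine Alice's instruments as before, reveal her whole record to Bob, and condition on it. The record fixes the number $k_i$ of qubits taken in during window $i$. The references and channel inputs are then in a pure state. It is a matrix product state with bond dimension at most $2^m$ between windows. So the Schmidt rank between any set $S$ of windows and the others is at most $4^{m|S|}$.

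Use (F1), and let $F(\tau_1,\dots,\tau_L)$ be the fidelity when the resource $\rho^{\otimes w_i}$ of window $i$ is replaced by $\tau_i$. This function is multilinear and is nonnegative on positive operators.

Suppose that $\tau_i=\sigma^{\otimes w_i}$ for $i\in S$ and $\tau_i\ge0$ otherwise. Place on one side the references, the inputs and Alice's halves of the resources for the windows in $S$. Place everything else on the other side. Teleportation and decoding are LOCC across this cut, so (F4) gives
$$F(\tau_1,\dots,\tau_L)\le\prod_{i\in S}2^{2m-k_i}\prod_{i\notin S}\operatorname{tr}\tau_i .$$
For $\mu_i\ge0$, insert $\rho^{\otimes w_i}\le(\rho^{\otimes w_i}-\mu_i\sigma^{\otimes w_i})_++\mu_i\sigma^{\otimes w_i}$ and expand. This yields
$$F\le\prod_i\Big(\operatorname{tr}(\rho^{\otimes w_i}-\mu_i\sigma^{\otimes w_i})_++\mu_i2^{2m-k_i}\Big).$$
By Lagrange duality, the infimum of the $i$-th factor over $\mu_i$ is $\varphi_{w_i}(k_i-2m)$. Averaging over the record completes the proof. ∎

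*Proof of Result 4.* Write $D,V$ for the divergence and its variance. Put $\Lambda=\ln(n/m^2)$, so that $\Lambda\to\infty$ and $\Lambda=o(m)$. Let $w=8m^2/(V\Lambda)$, and use $L=\lfloor n/w\rfloor\sim V\Lambda e^\Lambda/8$ windows of lengths $w_i\sim w$.

Suppose that $F\ge1-\varepsilon$ and $k/n\ge D-(1-\eta)V\Lambda/(4m)$ along a subsequence. Take the maximizing $k_i$ in Lemma 3, and put $x_i=w_iD+2m-k_i$. The average of the $x_i$ is at most $(4-2\eta+o(1))m$.

Every factor in the product is at least $1-\varepsilon$. By (F3), this forces $x_i\ge-O(\sqrt w)=-o(m)$. Markov's inequality then shows that at least $\eta L/5$ windows have $x_i\le(4-\eta)m$.

For $\varepsilon'=e^{-(1-\eta/4)\Lambda}$, (F3) gives
$$D_H^{\varepsilon'}(\rho^{\otimes w_i}\|\sigma^{\otimes w_i})=w_iD-(4+o(1))\,m\sqrt{1-\eta/4}<w_iD-(4-\eta)m .$$
Each of these windows therefore has $\varphi_{w_i}(k_i-2m)<1-\varepsilon'$. Hence $F\le\exp(-\eta L\varepsilon'/5)\to0$, a contradiction. ∎

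### C. Inner Bound for Heralded Channels

We use nats again. The parties maintain a battery whose logarithmic Schmidt index has a smoothed squared sine distribution. Put
$$M=m\ln2,\qquad s=M^{3/4},\qquad w=M^{4/5},\qquad\omega=\frac\pi{M-3w}.$$
Let $c_0(y)=\sin\omega y$ on $[0,M-3w]$ and $c_0=0$ elsewhere. Let $c$ be the convolution of $c_0$ with $\operatorname{sech}(\cdot/s)$, normalized so that $f=c^2$ is a probability density. Let $G$ be the distribution function of $f$.

We have $c_0''+\omega^2c_0\ge0$ as a distribution. Each derivative of $\operatorname{sech}$ is bounded by a multiple of $\operatorname{sech}$. Therefore
$$f''-\frac{f'^2}{2f}=2cc''\ge-2\omega^2f,\qquad f^{(i)}=O(s^{-i}f)\quad(i\le3).\tag{13}$$
Call a quantity *negligible* if it decays faster than every power of $m$. Since $w/s=M^{1/20}$, both $G(-w+O(1))$ and $1-G(M-2w)$ are negligible.

**Lemma 4.** *Let $p$ be a fixed probability vector with entropy $H$ and varentropy $v$. For large $M$ there is a random variable $Z$, taking at most two values and bounded uniformly in $M$, with*
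$$\mathbb EZ=H-\frac{2\pi^2v}{M^2}+O(M^{-11/5}),\qquad\operatorname{Var}Z=v,$$
*such that for all real $t$ and all probability vectors $\pi$,*
$$\sum_xp_x\,G(t+\ln\pi_x)\le\mathbb E\,G(t-Z).\tag{14}$$

*Proof.* Put $I_x=-\ln p_x$, $z_x=I_x-H$ and $\kappa=\sum_xp_xz_x^3$. Let $\zeta$ take two values, with mean $0$, variance $v$ and third moment $\kappa-6v$. If $v=0$, let $\zeta=0$. Set $Z=H-d+\zeta$, where $d=2\omega^2v+Cs^{-3}$ for a large constant $C$. This has the stated mean and variance.

Below, $G,f,f',f''$ without arguments are evaluated at $t-H$. Write $\pi_x=p_xe^{u_x}$. Since $\sum_xp_x(e^{u_x}-1)=0$,
$$\sum_xp_x\big(G(t+\ln\pi_x)-G(t-I_x)\big)=\sum_xp_x\int_0^{u_x}\big(f(t-I_x+u)-fe^u\big)\,du.$$
Let $\varrho_x=\ln(f(t-I_x)/f)=-z_xf'/f+O(s^{-2})$. By (13), the integrand changes sign exactly once, from positive to negative, at $u=\varrho_x+O(s^{-2})$. Between $0$ and that point it equals $f\cdot(\varrho_x-u+O(s^{-2}))$. So the integral is at most $f\cdot(\varrho_x^2/2+O(s^{-3}))$, and the whole sum is at most
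$$\frac{v f'^2}{2f}+O(s^{-3}f).$$

Taylor expansion gives
$$\sum_xp_xG(t-I_x)=G+\frac v2f'-\frac\kappa6f''+O(s^{-3}f),$$
$$\mathbb EG(t-Z)=G+d\,f+\frac v2f'-\frac{\kappa-6v}6f''+O(s^{-3}f).$$
For large $M$ the implicit constants do not depend on $C$. The right side of (14) minus the left side is thus at least
$$d\,f+v\Big(f''-\frac{f'^2}{2f}\Big)-O(s^{-3}f).$$
By (13), this is nonnegative when $C$ is large enough. ∎

Let $Z_j$ be the variable that Lemma 4 assigns to $p_{\cdot|j}$. Put $G_a(r)=G(\ln r-a)$, with $G_a(0)=0$. This function is concave in $r$, because $|f'/f|<1$.

A *battery* $B(a,\bar r)$ is the unnormalized vector with squared Schmidt coefficients $G_a(i)-G_a(i-1)$ for $1\le i\le\bar r$. It is *admissible* if $a\in[w,2w]$ and $\bar r\le2^m$. Its *deficit* is $\Delta=1-G_a(\bar r)$.

Given $a$ and a value $z$ of $Z_j$, let $k_z$ be the least nonnegative integer for which
$$a_z:=a+z-k_z\ln2\le2w .$$

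**Lemma 5.** *There is a negligible $\nu>0$ with the following property. For every admissible battery $B(a,\bar r)$ with deficit $\Delta$, and every $j$, there are integers $\bar r_z\le2^m$ and an LOCC instrument that maps $B(a,\bar r)\otimes\chi_j$ to*
$$\sqrt{\Pr[Z_j=z]}\ \phi^{\otimes k_z}\otimes B(a_z,\bar r_z)$$
*on outcome $z$, and otherwise reports failure. The new deficits satisfy $\mathbb E\Delta_{Z_j}\le\Delta+3\nu$.*

*Proof.* Let the constant $K$ bound all $k_z$. Choose a negligible $\nu>0$ that bounds $1-G(M-2w)$ and all values $G_{a+z}(2^K)$. By concavity, $G_{a+z}$ increases by at most $\nu$ on any interval of length $2^K$. Put $\bar G=\mathbb EG_{a+Z_j}$.

The $r$ largest coefficients of $B(a,\bar r)\otimes\chi_j$ sum to at most $\sum_xp_{x|j}G_a(r_x)$, for some $r_x\ge0$ with $\sum_xr_x=r$. By (14), this is at most $\bar G(r)$. Hence
$$T_{B(a,\bar r)\otimes\chi_j}(r)\ge1-\Delta-\bar G(r).\tag{15}$$

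Let $r_0$ be the largest multiple of $2^K$ with $\bar G(r_0)\le1-\Delta-\nu$, or $r_0=0$ if there is none. Then $\bar G(r_0)\ge1-\Delta-2\nu$.

Since $G_{a_z}(i)=G_{a+z}(2^{k_z}i)$, the vector $\phi^{\otimes k_z}\otimes B(a_z,r_0/2^{k_z})$ has total weight $G_{a+z}(r_0)$. For $r<r_0$, its $r$ largest coefficients sum to at least $G_{a+z}(r)-\nu$. The average of its tail at $r$ is therefore at most
$$\bar G(r_0)-\bar G(r)+\nu\le1-\Delta-\bar G(r).$$
For $r\ge r_0$ the tail vanishes.

Take $\bar r_z=\min(r_0/2^{k_z},2^m)$. This truncation only lowers the tails, and it increases each deficit by at most $\nu$. Now (15) and (F2) give the instrument, and $\mathbb E\Delta_{Z_j}\le1-\bar G(r_0)+\nu\le\Delta+3\nu$. ∎

**Theorem 6.** *For a heralded channel with $V>0$, the right-hand side of (1) is achievable with memory $m$ on both sides.*

*Proof.* By monotonicity in $m$, we may assume $m\le n^{1/3}$. Alice always sends half of a maximally entangled state, and Bob announces the flag. The protocol runs in independent epochs.

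An epoch begins with $O(m)$ channel uses, from which $m$ ebits are obtained by filtering single copies. This fails with negligible probability, because some $\chi_j$ is entangled. By (F2), the ebits are converted into $B(2w,2^m)$.

The parties then apply Lemma 5 to each of the next $m^4$ channel uses, or until the uses run out. Every ebit produced is used at once to teleport the next message qubit. The epoch is abandoned if the instrument fails or if $a$ drops below $w$.

Consider independent pairs $(j_t,Z_t)$, where $j_t\sim q$ and $Z_t\sim Z_{j_t}$. The $Z_t$ are bounded, with mean $Q-o(1)>0$. For $a$ to drop below $w$, some sum of consecutive $Z_t$ must be less than $-w+\ln2$. By Hoeffding's inequality, this has negligible probability within an epoch.

The actual probability of any completed history is its probability under this independent law, multiplied by one minus the final deficit. By Lemma 5, the expected deficit is $O(m^4\nu)$. We can therefore couple each epoch to the independent sequence so that, except with negligible probability, it is completed with the same outcomes. In that case the entanglement produced is
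$$\ln2\sum_tk_{Z_t}=\sum_tZ_t+2w-a_{\rm final}\ge\sum_tZ_t .$$

The starts of the epochs consume $O(m+n/m^3)$ channel uses in total. The expected number of uses in unsuccessful epochs is $n$ times a negligible quantity. Finally,
$$\mathbb EZ_t=Q-\frac{2\pi^2V_q}{M^2}+o(M^{-2}),\qquad\operatorname{Var}Z_t\to V.$$
By Markov's inequality and the central limit theorem, with probability at least $1-\varepsilon$ the entanglement produced is at least
$$nQ+\sqrt{nV}\,\Phi^{-1}(\varepsilon)-\frac{2\pi^2V_q\,n}{M^2}-o\Big(\sqrt n+\frac n{M^2}\Big).$$
We choose $k\ln2$ to be this value, rounded down to a whole number of qubits. On that event the whole message is transmitted perfectly. ∎

Theorems 2 and 6 prove Result 1. The factor $1/\ln2$ in (1) comes from converting to bits.

### D. Inner Bounds for Pauli Channels

We use bits. Alice and Bob each store $m$ qubits, initialized to the same uniformly random bit string. This is the state $\phi^{\otimes m}$ with a uniformly random $Z$-type error $e_0$.

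A *run* has $N$ steps. In step $t$ they share a new pair through the channel, which carries a Pauli error $e_t$. They apply $U_t\otimes\bar U_t$ to their $m+1$ pairs, for a uniformly random Clifford unitary $U_t$, and eject the last pair. A fixed schedule determines what happens to it:

- In a *check*, both measure $Z$ and Alice sends her outcome. Bob learns one bit of the pair's error.
- Otherwise the pair is used to teleport the next message qubit.

After step $N$ they apply one more random Clifford unitary to the $m$ stored pairs, and can then check these one at a time. If Bob identifies $e=(e_0,\dots,e_N)$, he can correct all teleported qubits.

Let $\iota[s,t]$ be minus the logarithm of the probability of $(e_s,\dots,e_t)$, so that $\iota[0,0]=m$. Let $c[s,t]$ count the scheduled checks in steps $s$ to $t$, and put $\ell=4\log n$. For $0\le r\le m$, call an error string *$r$-regular* if, for all $0\le s\le t\le N$,
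$$\iota[s,t]\le c[s,t]+2m-\ell\quad\text{and}\quad\iota[s,N]\le c[s,N]+r-\ell .$$

**Lemma 7.** *Fix $e$. Except with probability at most $(m+2)(N+1)^22^{-\ell}$, there is no $r$ and no $r$-regular $e'\ne e$ that agrees with $e$ on the scheduled checks and on the first $r$ final checks.*

*Proof.* A random Clifford unitary maps a nonzero error difference to a uniformly random nonzero vector. Such a vector lies in a given subspace of codimension $q$ with probability at most $2^{-q}$.

Let $s$ be the first index at which $e'$ differs from $e$. Suppose that the difference on the stored pairs first vanishes after step $t\ge s$. This event depends on $e'$ only through $(e_s',\dots,e_t')$, for which regularity leaves at most $2^{c[s,t]+2m-\ell}$ choices. For each choice, the probability of passing the checks and first vanishing at step $t$ is at most $2^{-c[s,t]-2m}$.

If the difference never vanishes, there are at most $2^{c[s,N]+r-\ell}$ choices. Each passes all checks with probability at most $2^{-c[s,N]-r}$. Summing over $s$, $t$ and $r$ proves the lemma. ∎

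*Proof of (6).* Use a single run with $N=n$, and check all $m$ stored pairs at the end. Put $\Lambda=\ln(n/m^2)$ and $\delta=(1+\eta)v\Lambda/(4m)$.

Step $t$ is a check whenever $\lfloor(H+\delta)t\rfloor$ increases. The first $T$ and the last $T$ steps are also checks, where $T=\lceil(m+2)/(1-H-\delta)\rceil$. The rate is $1-H-\delta-O(m/n)$, and $m/n=o(\delta)$. By Lemma 7, it suffices to show that $e$ is $m$-regular with probability tending to one.

For $1\le s\le t\le n$, let $W[s,t]=\iota[s,t]-(H+\delta)(t-s+1)$. Put $x=2m-\ell-2$ and $\theta=(1+\eta/2)\Lambda/(2m)$. We have $\theta\to0$, and $\theta$ is smaller than $2\delta/v$ by a fixed factor. Hence $\mathbb Ee^{\theta W[t,t]}\le1$ for large $n$. By the maximal inequality for supermartingales, the walk started at any fixed time ever rises by more than $y$ with probability at most $e^{-\theta y}$.

Divide time into segments of length $\lceil\theta^{-2}\rceil$. The range $X$ of the walk on one segment satisfies $\mathbb Ee^{\theta X}=O(1)$, by the maximal form of Hoeffding's inequality. It is independent of the later increments. So the probability that $W[s,t]>x$ for some $s$ in a given segment and some $t\ge s$ is $O(e^{-\theta x})$. Summing over segments,
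$$\Pr\Big[\max_{s\le t}W[s,t]>x\Big]=O\big((1+n\theta^2)e^{-\theta x}\big)=O(\Lambda^2e^{\Lambda})\,e^{-(1+\eta/2-o(1))\Lambda}\to0.$$

Outside this event, the first regularity condition holds whenever $s\ge1$. Starting an interval at $s=0$ demands $m$ further bits of slack, and so does passing to the second condition. A complete boundary block of $T$ checks supplies these bits at the corresponding end. The remaining intervals lie inside a boundary block, where $\iota$ must not exceed the length by more than $m-\ell$. By Hoeffding's inequality this fails with probability $e^{-\Omega(m)}$. Letting $\eta\to0$ proves (6). ∎

*Proof of (5).* We may assume $m\le n^{1/3}$. Split the channel uses into runs of lengths $N\in[N_0/2,N_0]$, where $N_0=\lfloor\alpha m^2/\log n\rfloor$ for a small constant $\alpha$. Use the schedule
$$c[1,t]=\lfloor(H+m/(2N))\,t\rfloor,$$
which is valid because $m/N\to0$.

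At the end of a run, the stored pairs are checked one at a time. Bob stops the process at the first $r$ for which some $r$-regular string is consistent with all checks. The remaining $m-r$ pairs are used for teleportation. This stopping rule is the only use of feedback, and is modelled on classical variable-length codes [18].

For small enough $\alpha$, the maximal Hoeffding inequality gives $|\iota[1,t]-Ht|\le m/4$ throughout the run, except with probability $n^{-2}$. In that case $U_t=\iota[0,t]-c[0,t]$ satisfies
$$0\le U_t\le\tfrac54m+1,\qquad U_N\le\tfrac34m+1 .$$
With $U_{-1}=0$ we have $\iota[s,t]-c[s,t]=U_t-U_{s-1}\le U_t$. So $e$ is $r$-regular for $r=\lceil U_N+\ell\rceil\le m$.

Outside the exceptional event of Lemma 7, Bob stops no later than this $r$ and identifies $e$. The run then yields at least $N-\iota[1,N]-\ell-1$ qubits. The exceptional probabilities of all runs sum to $o(1)$. There are $O(n\log n/m^2)$ runs, so the central limit theorem for the sum of the $\iota[1,N]$ gives (5). ∎

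## V. Proofs: Examples

### A. The Qubit Dephasing Channel

The channel $\mathcal Z_\gamma$ is a Pauli channel with $H=h(\gamma)$ and $v=v(\gamma)$. Its Choi state is $\rho=(1-\gamma)\phi^++\gamma\phi^-$. As in [1], take the separable state $\sigma=\frac12(\phi^++\phi^-)$. Then $D(\rho\|\sigma)=1-h(\gamma)$ and $V(\rho\|\sigma)=v(\gamma)$. The bounds (4) and (6) coincide, which proves Result 2.

The lower bound in Result 3 is (5). The upper bound is the second order converse of [1], which also holds for adaptive two-way protocols with unlimited memory [13].

### B. The Erasure and Monitored Dephasing Channels

For the qubit erasure channel, $I=1$ with probability $1-\beta$ and $I=0$ otherwise, and the flag determines which. Hence $Q=1-\beta$, $V=\beta(1-\beta)$ and $V_q=0$. Result 1 reduces to the second order rate in [1], as it must, since each surviving ebit can be used immediately.

The channel $\mathcal W_\gamma$ with $\gamma\in(0,\frac12)$ is covariant: $Z$ commutes with both Kraus operators, and $X$ exchanges them. Both flags leave a state with squared Schmidt coefficients $(1-\gamma,\gamma)$. This gives the parameters stated in Section II.

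Dephasing each $\chi_j$ in its Schmidt basis gives a separable state $\sigma$ with $D(\rho\|\sigma)=h(\gamma)$ and $V(\rho\|\sigma)=v(\gamma)$. Without feedback, Result 4 shows that the gap to capacity is at least $(1-o(1))\,v(\gamma)\ln(n/m^2)/(4m)$ in its range of validity. With feedback, Result 1 shows that the cost of memory is of order $m^{-2}$, whether one or both parties are limited.

## VI. Conclusion

Memory and block length are different resources. We determined the leading cost of a finite memory for covariant heralded channels with feedback, and for the dephasing channel without feedback when $\log n\ll m\ll\sqrt n$.

Several questions remain. For the dephasing channel with feedback, we have no converse that depends on $m$. Our codes for it also rely on deferred Pauli corrections when Bob's memory is limited. For heralded channels with only Alice's memory limited, our two bounds on the coefficient of $m^{-2}$ differ by a factor of four. Finally, we have counted only stored qubits, and make no claim about the computational efficiency of the protocols.
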